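\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Multiplayer Undiscounted Stochastic Games\\ with Atomless Transitions or Perfect Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic games with a Borel state space, compact action sets, and transitions that are norm-continuous in the actions are known to have discounted equilibria. For the long-run average payoff, the known existence results in this model need ergodicity or special structure.

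We consider such games with finitely many players and bounded stage payoffs that are continuous in the actions. We prove that an $\ep$-equilibrium for the limsup average payoff exists, for every $\ep>0$ and every initial state, provided that the transitions are atomless or that two players have action sets without isolated points. The same holds for the liminf average payoff, and for all bounded Borel functions of the sequence of states. If the players observe a uniformly distributed public signal at every stage, the proviso is not needed.

Either condition lets us attach a convex cost to every promise of future payoffs. If there is no $\ep$-equilibrium, we construct a profile under which, with positive probability, all promises stay costly forever. We then use convexity to show that this profile itself keeps some promise at almost no cost.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic games, equilibrium, long-run average payoff, general state space.

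\medskip
\noindent\textbf{MSC2020 Classification:} Primary: 91A15. Secondary: 91A06, 91A44.

\section{Introduction}

A stochastic game is played in stages. At each stage the players observe the current state and choose actions simultaneously, and the state and the actions determine the distribution of the next state. In the version that is standard in applications, the state space is a Borel space, the action sets are compact, and the transition is continuous in the actions in the total variation norm. Mertens and Parthasarathy \cite{MP} proved that discounted games of this kind have equilibria. This paper concerns undiscounted payoffs, such as the long-run average.

Most of the undiscounted theory assumes finite action sets and at most countably many states. For finite games, Mertens and Neyman \cite{MN} settled the zero-sum case and Vieille \cite{Vieille} the two-player case. Martin \cite{Martin} and Maitra and Sudderth \cite{MS98} proved that the value exists for all bounded Borel payoffs; the latter also treat arbitrary spaces, using finitely additive probabilities. Recently, Cardozo \cite{Cardozo} solved absorbing games with any number of players, and Yin \cite{Yin} proved that $\ep$-equilibria exist for bounded Borel payoffs when there are countably many states and each player has a fixed finite action set. Neyman \cite{Neyman} allows convex semialgebraic action sets, with finitely many states and with data that are affine in each player's action. On uncountable state spaces, Maitra and Sudderth \cite{MS93} treated zero-sum games with limsup payoffs. The non-zero-sum results that we know for the long-run average on such spaces impose ergodicity conditions; see, e.g., \cite{NA}.

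We prove that in the standard model an $\ep$-equilibrium exists for the long-run average payoff, and for every bounded Borel function of the states, under either of two conditions. The first is that the transitions are atomless, as they are when they have densities on a Euclidean space. The second is that two players have action sets without isolated points, such as intervals. The number of players is any finite number, and we assume no ergodicity, convexity, or algebraic structure. To our knowledge, under the second condition the result is new already for finitely many states.

The theorem does not follow from \cite{Yin} by discretization. The errors made at different stages must be summable, so the number of actions grows without bound. Moreover, a Borel payoff need not be stable under a discretization of the states.

Our starting point is the work of Simon, Solan, and Tomkowicz \cite{SST}. They observed that in a stopping game with a conditionally atomless filtration, the randomness of the game can do the work of the public signals in the construction of Solan and Solan \cite{SS20}. Our two conditions serve the same purpose. Atomless noise is used in this way for discounted games in \cite{NR,Duggan}, and the second condition gives the jointly controlled lotteries of \cite{AM}. The constructions of \cite{SST,SS20} rely on the fact that the players of a stopping game can always wait. In a stochastic game there is no waiting action, and the main task is to find a profile that can take its place.

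We borrow the following ideas from \cite{Yin}: pricing a promise by the variance that the players' own actions create, the monitoring scheme of Lemma~\ref{lem:plan}, the restarts in Lemma~\ref{lem:labels}, and the protection of players who are at their minmax level. Related ideas appear in \cite{Cardozo}, and \cite{Yin} credits the use of implementation costs to Schiffner. We prove all the versions that we need, and use none of the existence theorems above. The main new ingredient is a potential function that remains a submartingale when the players give up a little of their promised payoffs in order to protect themselves (Proposition~\ref{prop:key}).

Our result does not contain those of \cite{SST} or \cite{Yin}, since we need fresh randomness at every stage. We do not know whether the two conditions can be dropped.

Section~\ref{sec:model} contains the model and the results, and Section~\ref{sec:prelim} the tools. The main theorem is proved in Section~\ref{sec:proof}, except for one proposition, which is proved in Section~\ref{sec:key}. Section~\ref{sec:discussion} discusses the assumptions.

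\section{The Model and the Main Results}\label{sec:model}

\subsection{Stochastic Games}

The set of stages is $\dN=\{0,1,\dots\}$.

\begin{definition}[Stochastic game]\label{def:game}
A \emph{stochastic game} $\Gamma$ consists of the following.
\begin{itemize}
\item A set of players $I=\{1,\dots,n\}$, with $n\ge2$.
\item A standard Borel space $S$ of states, and an initial state $s_0\in S$.
\item For each $i\in I$ and $s\in S$, a nonempty compact subset $A^i(s)$ of a fixed compact metric space, such that $s\mapsto A^i(s)$ has a Borel graph. The set $A(s):=\prod_iA^i(s)$ carries the maximum metric $d$.
\item A Borel transition probability $q(\cdot\mid s,a)$ on $S$, for $s\in S$ and $a\in A(s)$.
\item For each $i\in I$, a Borel function $f^i$ from the set of \emph{plays} $(s_0,a_0,s_1,a_1,\dots)$, where $a_t\in A(s_t)$, to $[0,1]$.
\end{itemize}
We require two continuity properties.
\begin{enumerate}
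\item[(C1)] For every $s$, the map $a\mapsto q(\cdot\mid s,a)$ is continuous in the total variation norm.
\item[(C2)] For every $\ep>0$ there are Borel functions $\delta_t:S\to(0,\infty)$, $t\in\dN$, such that each $f^i$ changes by at most $\ep$ when the states of a play are kept and every $a_t$ is moved by at most $\delta_t(s_t)$.
\end{enumerate}
\end{definition}

No continuity in the state is assumed. The range $[0,1]$ is only a normalization of bounded payoffs.

\begin{example}[Payoffs that satisfy (C2)]\label{ex:payoffs}
Every Borel function of $(s_0,s_1,\dots)$ satisfies (C2). If $r^i(s,a)\in[0,1]$ is a Borel stage payoff that is continuous in $a$, then so do
\begin{equation}\label{eq:average}
\limsup_{T\to\infty}\frac1T\sum_{t<T}r^i(s_t,a_t)\qquad\text{and}\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}r^i(s_t,a_t).
\end{equation}
Indeed, there is a sequence of Borel selections of $A^i(\cdot)$ that is dense in $A^i(s)$ for every $s$ \cite[Theorems 12.13 and 28.8]{Kechris}. The function $r^i(s,\cdot)$ is uniformly continuous, and computing its modulus along these selections shows that the modulus can be chosen Borel in $s$.
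\end{example}

\subsection{Strategies, payoffs, and equilibria}

Let $H_t$ be the set of histories $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$, and let $\calF_t$ be the sigma-algebra generated by $h_t$. A \emph{strategy} $\sigma^i$ of player $i$ assigns to every history $h_t$, in a Borel way, a distribution on $A^i(s_t)$. The players randomize independently. A profile $\sigma=(\sigma^i)_{i\in I}$ induces a distribution $\prob_\sigma$ on plays, and the payoff to player $i$ is $\gamma^i(\sigma):=\E_\sigma[f^i]$.

\begin{definition}[$\ep$-equilibrium]
A profile $\sigma$ is an \emph{$\ep$-equilibrium} if $\gamma^i(\widehat\sigma^i,\sigma^{-i})\le\gamma^i(\sigma)+\ep$ for every player $i$ and every strategy $\widehat\sigma^i$.
\end{definition}

\subsection{Main Results}

\begin{theorem}[Existence of $\ep$-equilibrium]\label{thm:main}
Let $\Gamma$ be a stochastic game as in Definition~\ref{def:game} that satisfies one of the following conditions.
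\begin{enumerate}
\item[(R1)] The measure $q(\cdot\mid s,a)$ is atomless, for all $s$ and $a$.
\item[(R2)] There are two players whose action sets have no isolated points, at every state.
\end{enumerate}
Then $\Gamma$ admits an $\ep$-equilibrium, for every $\ep>0$.
\end{theorem}

Condition (R1) is a stage-by-stage form of the conditional atomlessness used in \cite{SST}. By Example~\ref{ex:payoffs} we obtain the following.

\begin{corollary}[Long-run average payoff]
Consider a game with a standard Borel state space, compact action sets, norm-continuous transitions, and bounded Borel stage payoffs that are continuous in the actions. If (R1) or (R2) holds, then for each of the two criteria in \eqref{eq:average} and every $\ep>0$ there is an $\ep$-equilibrium.
\end{corollary}

A \emph{sunspot $\ep$-equilibrium} is an $\ep$-equilibrium of the game in which an independent, uniformly distributed signal is announced at every stage. Appending the signal to the state preserves (C1) and (C2), and yields (R1).

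\begin{corollary}[Sunspot equilibrium]
Every stochastic game as in Definition~\ref{def:game} admits a sunspot $\ep$-equilibrium, for every $\ep>0$.
\end{corollary}

\subsection{Sketch of the Proof of Theorem~\ref{thm:main}}

\paragraph{Reductions.} We pass to a game with atomless transitions and finite action sets, whose sizes are not bounded.

\paragraph{The cost of a promise.} A plan promises a payoff vector, and updates the promise as a martingale. The promise has to cover what a player can obtain by deviating once and then being punished. The plan is charged when it breaks its promise, and when a player's own actions move her own promise. A cheap plan yields an $\ep$-equilibrium. Since the transitions are atomless, we can work with a cost that is convex in the promise.

\paragraph{Staying where promises are costly.} Suppose that there is no $\ep$-equilibrium, and start at a history where the cheapest promise is about as costly as possible. If the players play an equilibrium of the one-stage game whose payoffs are the cheapest promises, the minimal cost is a submartingale. We need them to depart slightly from this equilibrium, in order to keep their minmax values from falling. The loss that this causes is of second order, and we offset it by adding a term to the potential.

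\paragraph{The contradiction.} Along the resulting play the cost functions converge on an orthant. Suppose that some player repeatedly has an action that is clearly worse for her than the cheapest promise, but not worse than her minmax level. Lowering her promise makes her indifferent, and letting her take this action with small probability then reduces the cost. Convexity rules this out. It follows that the true expected payoff is eventually a promise of almost no cost.

\section{Preliminaries}\label{sec:prelim}

Call a game \emph{simple} if it satisfies (R1) and each $A^i(s)$ is a finite set of integers. In this section the game is simple, and $\eta\in(0,1)$ is fixed. We identify $S$ with a Borel subset of $[0,1]$.

\subsection{Notations}

The norm $|\cdot|$ is Euclidean. Inequalities between vectors are coordinatewise, and adding a number to a vector adds it to every coordinate.

Let $\nu_t$ be the law of $h_t$ when all players choose their actions uniformly. Under every profile, the law of $h_t$ is absolutely continuous with respect to $\nu_t$. The phrase ``almost every history,'' and essential suprema over histories, refer to the measures $(\nu_t)_{t\in\dN}$.

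For a history $h$, let $X(h)$ be the set of profiles of mixed actions at $h$. For $x\in X(h)$, $\E_{h,x}$ denotes expectation over the next history, and $\E_{h,x,a^i}$ denotes the same with $x^i$ replaced by the action $a^i$. A prime denotes the value of a function at the next history. A \emph{table} is a bounded Borel function $w$ from next histories to $\dR^n$. Its \emph{own variance} is
\[
V_{h,x}(w):=\sum_{i\in I}\sum_{a^i}x^i(a^i)\bigl(\E_{h,x,a^i}w^i-\E_{h,x}w^i\bigr)^2 .
\]
For reference, we list the main objects that are defined below.
\begin{center}
\begin{tabular}{l|l|l}
Notation & Meaning & Section\\ \hline
$B(h)$ & Labels (approximate minmax values) & \ref{sec:labels}\\
$M(h,x)$ & Best expected next label against $x$ & \ref{sec:labels}\\
$C_h,\ \widehat C_h$ & Cost of a promise, and its smoothing & \ref{sec:cost}\\
$G_h,\ g(h),\ p(h)$ & Strictly convex cost, its minimum and minimizer & \ref{sec:potential}\\
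$\Psi,\ F$ & Correction term and potential & \ref{sec:potential}
\end{tabular}
\end{center}

\subsection{Simple Observations}

The \emph{drift} of an adapted process $(Z_t)$ at stage $t$ is $\E[Z_{t+1}\mid\calF_t]-Z_t$.

\begin{lemma}\label{lem:simple}\leavevmode
\begin{enumerate}
\item[(O1)] Let $(Z_t)$ be bounded and adapted. Almost surely on the event that the negative parts of its drifts are summable, $(Z_t)$ converges and its drifts are absolutely summable.
\item[(O2)] Let $D\subset\dR^n$ be a ball. Let $\varphi$ range over a family of smooth functions whose derivatives of each order $m\ge1$ are uniformly bounded. There is a constant $K$ such that $|\nabla\varphi|+|\nabla^2\varphi|\le K\|\varphi\|_{L^1(D)}^{3/4}$ on the concentric ball of half the radius.
\end{enumerate}
\end{lemma}

\begin{proof}
For (O1), add to $Z_t$ the sum of the negative parts of the earlier drifts, and stop just before this sum exceeds a given constant. The result is a bounded submartingale. For (O2), compare $\varphi$ with its Taylor polynomial of degree $m-1$ on a ball of small radius $r$. Since all norms on such polynomials are equivalent,
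$r^2(|\nabla\varphi|+|\nabla^2\varphi|)\le K(r^{-n}\|\varphi\|_{L^1(D)}+r^m)$ at the center. Take $m=3n+8$ and $r^{m+n}=\|\varphi\|_{L^1(D)}$. If this norm is not small, the claim is trivial.
\end{proof}

\subsection{Labels}\label{sec:labels}

Given a Borel function $B$ from histories to $[0,1]^n$, set
\[
M^i(h,x):=\max_{a^i}\E_{h,x,a^i}B'^i .
\]

\begin{lemma}[Labels]\label{lem:labels}
There is such a function $B$ with the following properties.
\begin{enumerate}
\item[(L1)] $M(h,x)\ge B(h)$, for almost every $h$ and all $x\in X(h)$.
\item[(L2)] For every $i$ and $t$, the other players have \emph{punishment strategies} such that if they switch to them at stage $t$ on an event in $\calF_t$, then $\E[f^i\mid\calF_t]\le B^i(h_t)+3\eta$ a.s.\ on this event, whatever player $i$ does.
\item[(L3)] For every profile $\sigma$, $\prob_\sigma$-a.s., if $M^i(h_t,\sigma(h_t))<B^i(h_t)+\eta$ for all large $t$, then $\limsup_tB^i(h_t)\le f^i$.
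\end{enumerate}
\end{lemma}

For countably many states, such functions come from Martin's auxiliary game; see \cite{Martin,FS,Yin}. When $S$ is uncountable, a winning strategy in that game need not be measurable. We therefore let the auxiliary players choose sets of positive measure, as in a Banach--Mazur game.

\begin{proof}
Fix a player $i$ and a stage $t_0$. For a bounded Borel function $y$ on $H_{t+1}$, put
\[
(\Phi y)(h):=\min_{x^{-i}}\max_{a^i}\E_{h,x,a^i}\,y,\qquad h\in H_t .
\]
The operator $\Phi$ is monotone and commutes with adding constants. For $E\subseteq H_t$, let $E^+\subseteq H_{t+1}$ be the set of extensions of histories in $E$. Up to null sets, $\Phi y$ on $E$ depends only on $y$ on $E^+$.

A sequence $(d_t)_{t\ge t_0}$ of Borel functions $d_t:H_t\to[0,1]$ is \emph{lower} if $d_t\le\Phi d_{t+1}$ a.e., and $\limsup_td_t(h_t)\le f^i$ on every play. A uniformly bounded Borel sequence is \emph{upper} if it satisfies the reverse inequalities. Sequences of either kind can be pasted along a countable Borel partition of $H_{t_0}$.

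\step{Step 1: An auxiliary game.}
A position at stage $t\ge t_0$ ends with a compact set $Q_t\subseteq H_t$ of positive measure and a number $c_t\in[0,1]$. Player I chooses a Borel set $E\subseteq Q_t$ of positive measure and a finite-valued Borel function $y:H_{t+1}\to[0,1]$ with $\Phi y\ge c_t$ on $E$. Player II answers with a compact set $Q_{t+1}\subseteq E^+$ of positive measure and diameter at most $2^{-t}$ (in the maximum metric) on which $y$ is constant. This constant is $c_{t+1}$.

Both players always have a move. A run determines a unique play with $h_t\in Q_t$ for all $t$, and this play depends continuously on the run when the sets of moves are discrete. Player I wins if $\limsup_tc_t\le f^i$ at this play. The game is determined, by Borel determinacy for arbitrary sets of moves \cite[Theorem 20.5]{Kechris}.

\step{Step 2: If I wins, some lower sequence starts at $c_{t_0}$ on a subset of $Q_{t_0}$ of positive measure.}
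Fix a winning strategy. We select at each stage countably many positions consistent with it, in which the sets chosen by I are disjoint. At stage $t_0$ we select the initial position. Suppose that I plays $(E,y)$ in a selected position. Select a maximal collection of answers of II to which I replies with pairwise disjoint sets. This collection is countable. The sets cover almost all of $E^+$, since otherwise II would have one more answer in the uncovered part.

Let $d_t:=c_t$ on the set that I chooses in each selected position of stage $t$, and $d_t:=0$ elsewhere. Then $d_{t+1}=y$ a.e.\ on $E^+$, so $d_t\le\Phi d_{t+1}$ a.e. Along any play, either $d_t$ is eventually 0, or the play comes from a run that I wins.

\step{Step 3: If II wins, then for every $\delta>0$ some upper sequence starts below $c_{t_0}+\delta$ on $Q_{t_0}$.}
Fix a winning strategy. It never leads to $c_t=0$, since I would then win by playing $y=0$ forever. Consider a consistent position that ends with $(Q_t,c_t)$. To every answer $(Q,c)$ that the strategy gives to some move of I, associate the function that equals $c$ on $Q$ and 1 elsewhere. Let $e$ be the essential infimum of these functions, taken as the pointwise infimum of countably many of them.

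We claim that $\Phi e\le c_t$ a.e.\ on $Q_t$. Otherwise, $\Phi e\ge c_t+2\kappa$ on a set $E\subseteq Q_t$ of positive measure, for some $\kappa>0$. Then $(E,y)$ with $y:=\kappa(\lfloor e/\kappa\rfloor-1)^+$ is a legal move. The answer $(Q,c)$ has $c>0$, so $c\le e-\kappa$ on $Q$. This contradicts the definition of $e$.

Assign the initial position to the histories in $Q_{t_0}$. Suppose that $h\in H_t$ is assigned the position above, and that $h'$ extends $h$ with $e(h')<1$. Assign to $h'$ the position reached by the first of the countably many answers with $h'\in Q$ and $c\le e(h')+\delta2^{-t-2}$. Let $d_t:=c_t$ at assigned histories, and $d_t:=1$ at the others. Then $\Phi d_{t+1}\le d_t+\delta2^{-t-2}$ a.e. Along any play, either $d_t$ is eventually 1, or the play comes from a run that II wins. Hence $(d_t+\delta2^{-t-1})_t$ is upper.

\step{Step 4: Definition of the labels.}
Let $v$ be the essential supremum of the first terms of lower sequences. By pasting, there is a lower sequence $d^{t_0}$ with $d^{t_0}_{t_0}\ge v-\eta/2$ a.e. By Step 2, II wins whenever $v<c_{t_0}$ on $Q_{t_0}$. By Step 3 and pasting (with the constant sequence 1 where $v=1$), there is an upper sequence that starts below $v+\eta/2$ a.e. If the other players use Borel minimizers in the definition of $\Phi$, this sequence is a bounded supermartingale. They thereby hold player $i$ to $d^{t_0}_{t_0}+\eta$.

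Do this for every $t_0$. Along a play we keep a current lower sequence, which is initially $d^0$. At $h\in H_t$, let $b$ be its value. If $d^t_t(h)\le b+2\eta$, set $B^i(h):=b$. Otherwise \emph{restart}: make $d^t$ the current sequence, and set $B^i(h):=d^t_t(h)-\eta$.

In both cases $B^i(h)\ge d^t_t(h)-2\eta$, which gives (L2). In both cases also $B^i(h)\ge b$. Applying this at the next histories gives $M^i(h,x)\ge B^i(h)$, and $M^i(h,x)\ge B^i(h)+\eta$ if there is a restart at $h$. This proves (L1). Under the hypothesis of (L3) there are finitely many restarts, and (L3) follows.
\end{proof}

We fix $B$ from now on. The next lemma says that a player can maintain her label even when an opponent trembles. It is a quantitative version of an observation made in \cite[Section 2]{Cardozo} for absorbing games.

\begin{lemma}[Protection]\label{lem:protect}
Let (L1) hold at $h$, and let $k\in I$ and $\rho\in(0,1)$. For every $x^{-k}$ there is a mixed action $x^k$, supported on actions with $\E_{h,x,a^k}B'^k\ge B^k(h)-\rho$, such that
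\begin{equation}\label{eq:protect}
(1-\delta)\E_{h,x}B'^k+\delta\,\E_{h,x,a^j}B'^k\ge B^k(h)-\delta^2,\qquad\forall j\ne k,\ \forall a^j,\ \forall\delta\in[0,\rho].
\end{equation}
\end{lemma}

\begin{proof}
By the minimax theorem and compactness, it suffices to find, for every finitely supported distribution of $(j,a^j,\delta)$, an admissible pure action that satisfies \eqref{eq:protect} on average. Let $\bar\delta\le\rho$ be the mean of $\delta$. The averaged left-hand side is an expectation under a lottery in which at most one opponent trembles: opponent $j$ switches to a certain mixed action with probability $\delta_j$, where $\sum_j\delta_j=\bar\delta$. Let the opponents instead tremble independently, with the same probabilities. The probability of any event then differs by at most $\bar\delta^2$ from its probability under the lottery, and by at most $\bar\delta$ from its probability under $x^{-k}$. Apply (L1) to this product distribution, and note that $\bar\delta^2$ is at most the mean of $\delta^2$.
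\end{proof}

\subsection{Identifying a Deviator}

The following is the argument of Alon et al.\ \cite{AGHSS}, with the bound of \cite{Cardozo,Yin}, on a general state space.

\begin{lemma}[Blame]\label{lem:blame}
Let $\sigma$ be a profile and $T$ a stopping time. There is a Borel rule that blames a player at $h_T$ such that, under every deviation of every player $i$, the probability that $T<\infty$ and $i$ is not blamed is at most $2\sqrt{\prob_\sigma(T<\infty)}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $\sum_t\nu_t$ to the histories at which $T$ stops. Under any profile, the density of $h_T$ with respect to $\nu$ is a product of one factor for each player. Let $y_0$ be this density under $\sigma$.

Take a finitely supported prior on the deviator and her strategy. Let $y_i$ be the resulting joint density of $h_T$ and the event that the deviator is $i$. By the product form, $\sum_{i\ne j}y_iy_j=y_0y$, where $y$ is a combination, of total weight at most 1, of densities under profiles in which two players deviate. Blaming a player with the largest $y_i$ errs with probability
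\[
\int\Bigl(\sum_iy_i-\max_iy_i\Bigr)d\nu\le\int\Bigl(\sum_{i\ne j}y_iy_j\Bigr)^{1/2}d\nu\le\sqrt{\prob_\sigma(T<\infty)},
\]
by the Cauchy--Schwarz inequality. Randomized rules form a convex weak$^*$-compact subset of $L^\infty(\nu)^n$. By the minimax theorem, one randomized rule has this error bound against all deviations. Blaming its most likely player at most doubles the error.
\end{proof}

\subsection{Plans}

\begin{definition}[Plan]
A \emph{plan from stage $t_0$} consists of a profile $\sigma$ that is uniform before $t_0$, a stopping time $\tau\ge t_0$, and an integrable $\calF_\tau$-measurable random vector $W\in\dR^n$. We require that $U_t:=\E_\sigma[W\mid\calF_t]$ satisfies
\begin{equation}\label{eq:safe}
M(h_t,\sigma(h_t))\le U_t+4\eta\qquad\text{a.s.\ on }\{t_0\le t<\tau\}.
\end{equation}
Put $r^i_t:=\E_\sigma[U^i_{t+1}\mid h_t,a^i_t]-U^i_t$. The \emph{promise} of the plan is $U_{t_0}$, and its \emph{cost} is
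\[
\E_\sigma\Bigl[\sum_{t_0\le t<\tau}|r_t|^2+\one_{\{\tau<\infty\}}(1+|W|)+\one_{\{\tau=\infty\}}|W-f|\Bigm|\calF_{t_0}\Bigr].
\]
The promise and the cost are functions on $H_{t_0}$, and we require that they be bounded.
\end{definition}

At stage $\tau$ the plan gives up. Giving up at once promises any vector $u$ at cost $1+|u|$.

\begin{lemma}[Cheap plans yield equilibria]\label{lem:plan}
Let $\delta\in(0,1)$. If some plan from stage 0 costs at most $\delta^4$, then there is a $\bigl(7\eta+(3n+16)\delta\bigr)$-equilibrium.
\end{lemma}

\begin{proof}
Put $\pi^i_t:=\E_\sigma[\one_{\{\tau=t+1\}}(1+|W|)\mid h_t,a^i_t]$. Consider the plays on which $\tau=\infty$, all actions lie in the supports prescribed by $\sigma$, $U_t\to W$, $|W-f|\le\delta$, and
\begin{equation}\label{eq:tests}
\Bigl|\sum_{l\le t}r^i_l\Bigr|<\delta,\qquad\sum_{l\le t}\pi^i_l<\delta,\qquad\forall i,\ \forall t .
\end{equation}
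Under $\sigma$, each $(r^i_t)_t$ is a sequence of martingale differences. By the inequalities of Markov and Doob, these plays have probability at least $1-(n+3)\delta^2$. Choose a compact set $Q$ of such plays with $\prob_\sigma(Q)\ge1-(n+4)\delta^2$; we may assume that this number is positive. Let $T$ be the first stage at which the history has no extension in $Q$. Since $Q$ is compact, $T=\infty$ exactly on $Q$.

The players follow $\sigma$ until stage $T$. They then punish, as in (L2), the player who is blamed by Lemma~\ref{lem:blame}. Under this profile player $i$ receives at least $U^i_0-\delta^4-(n+4)\delta^2$.

Let player $i$ deviate. Put $Y:=f^i$ on $\{T=\infty\}$, and $Y:=B^i(h_T)$ otherwise. Her payoff is at most $\E Y+3\eta+2\sqrt{n+4}\,\delta$. It therefore suffices to show that
\begin{equation}\label{eq:devbound}
\E Y\le U^i_0+4\eta+3\delta .
\end{equation}
Say that she \emph{triggers} at stage $t<T$ if $a^i_t$ is outside the prescribed support, or if one of her two inequalities in \eqref{eq:tests} fails at $t$. In that case $T=t+1$. Let $E_t$ be the event that $t<T$ and she does not trigger at $t$. These events decrease, and $E_t$ is determined by $(h_t,a^i_t)$. On $E_t$, the law of $h_{t+1}$ is absolutely continuous with respect to its law under $\sigma$. Define
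\[
Z_N:=U^i_0+\sum_{t<N}\one_{E_t}\bigl(U^i_{t+1}-U^i_t+\one_{\{\tau=t+1\}}(1+|W|)\bigr).
\]
On $E_t$ we have $Z_{t+1}\ge B^i(h_{t+1})-4\eta$. Indeed, if $\tau=t+1$ then $Z_{t+1}\ge1$, and otherwise $Z_{t+1}=U^i_{t+1}$, so that \eqref{eq:safe} and (L1) apply. In particular $Z_N\ge-4\eta$. Given $(h_t,a^i_t)$, the $t$'th summand has mean $\one_{E_t}(r^i_t+\pi^i_t)$. Hence $\E Z_N\le U^i_0+2\delta$, and by Fatou's lemma the same bound holds for $Z_\infty:=\lim_NZ_N$.

If $T=\infty$, then $Z_\infty=W^i\ge Y-\delta$. If $T<\infty$ and she does not trigger, then $Z_\infty\ge Y-4\eta$. If she triggers at $t$, then $Z_\infty=U^i_t\ge\E[Y\mid h_t,a^i_t]-4\eta$ by \eqref{eq:safe}. This proves \eqref{eq:devbound}.
\end{proof}

\subsection{Atomlessness and the Cost of a Promise}\label{sec:cost}

After the reduction to simple games, atomlessness is used only in the next lemma.

\begin{lemma}[Convex cost]\label{lem:cost}
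There are convex 1-Lipschitz functions $C_h:\dR^n\to\dR$, Borel in $h$, with $0\le C_h(u)\le1+|u|$, that have the following properties.
\begin{enumerate}[(a)]
\item If a plan has promise $U$ and cost $c$, then $C_h(U(h))\le c(h)$ a.e.
\item At the initial history, $C_{h_0}$ is bounded below by the infimum of the costs of plans from stage 0.
\item For almost every $h$, every $x\in X(h)$, and every table $w$ with $M(h,x)<\E_{h,x}w+4\eta$,
\begin{equation}\label{eq:onestep}
C_h(\E_{h,x}w)\le\E_{h,x}[C'(w)]+V_{h,x}(w).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For each $t$, choose countably many plans from stage $t$ whose promise--cost pairs $(U_m,c_m)$ are dense in $L^1(\nu_t)$ among all such pairs. Include the plans that give up at once with a rational promise. Take bounded Borel versions with $c_m\ge(|U_m|-\sqrt n)^+$, which is possible by the definition of the cost. Set
\[
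C_h(u):=\sup_{|\xi|\le1}\ \inf_m\bigl[c_m(h)+\xi\cdot(u-U_m(h))\bigr].
\]
The infimum is finite and concave in $\xi$, so the supremum can be taken over rational $\xi$. All assertions except (c) follow directly.

Fix a countable algebra that generates the Borel sets of $S$. A \emph{recipe} consists of a rational profile $x$ of mixed actions and, for each action profile $a$, a finite-valued index $m(a,s')$ that is measurable in $s'$ with respect to this algebra. It prescribes playing $x$ and continuing with plan number $m(a,s')$ of the next stage. Denote the promise and cost of this continuation by $(U',c')$. Use the recipe where $x\in X(h)$ and $M(h,x)\le\E_{h,x}U'+4\eta$, and give up with promise 0 elsewhere. This is a plan. There are countably many recipes. By (a), for almost every $h$, every recipe that is used at $h$ satisfies
\[
C_h(\E_{h,x}U')\le\E_{h,x}c'+V_{h,x}(U').
\]

Fix such an $h$, and $x$ and $w$ as in (c). By continuity we may assume that $x$ is rational. The mean and the own variance of a table depend only on its conditional means given the action profile. So fix $a$, and let $Z\subseteq\dR^{n+1}$ be the closure of the set of vectors $\int(U',c'+b)\,q(ds'\mid s,a)$, over all index functions and all $b\ge0$, where $s$ is the current state. It suffices to show that $Z$ contains $\int(w,C'(w))\,dq$.

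The set $Z$ does not change if we allow all finite-valued Borel index functions. Since $q$ is atomless, $Z$ is convex by Lyapunov's theorem. Suppose that a nonzero functional $(u,c)\mapsto\xi_0c-\xi\cdot u$ is bounded below on $Z$. Since one can give up, $|\xi|\le\xi_0$, and we may take $\xi_0=1$. The infimum of the functional over $Z$ is
\[
\int\inf_m\,(c_m-\xi\cdot U_m)\,dq\le\int\bigl(C'(w)-\xi\cdot w\bigr)\,dq .
\]
Hence the vector in question cannot be strictly separated from $Z$.
\end{proof}

Let $\widehat C_h$ be the convolution of $C_h$ with a fixed smooth probability density supported in the ball of radius $\eta$. It is convex, it is within $\eta$ of $C_h$, and its derivatives of each order $m\ge1$ are bounded uniformly in $h$. Say that $x$ is \emph{safe for} $u$ at $h$ if
\[
M(h,x)<u+3\eta .
\]
Adding a constant vector to a table does not change its own variance. Therefore $\widehat C$ satisfies \eqref{eq:onestep} whenever $x$ is safe for $\E_{h,x}w$.

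\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Reduction to Simple Games}

Let $\Gamma$ satisfy (R1) or (R2), and let $\ep>0$. Take $\delta_t$ as in (C2). By (C1) and the argument in Example~\ref{ex:payoffs}, we can decrease $\delta_t$ so that $d(a,b)\le\delta_t(s)$ implies $\|q(\cdot\mid s,a)-q(\cdot\mid s,b)\|\le\ep2^{-t-1}$. Let the \emph{grid} $N^i_t(s)$ be the set of values of the shortest initial segment of the dense selections that is $\delta_t(s)$-dense in $A^i(s)$.

Under (R1), \emph{round} every action to the first nearest grid point.

Under (R2), let 1 and 2 be the two players in question. For $i=1,2$, there is an injection of $N^i_t(s)\times\{0,1\}^\dN$ into $A^i(s)$, Borel in all variables, that sends $(a^i,\psi^i)$ to an action within $\delta_t(s)$ of $a^i$. To construct it, start with small disjoint balls around the grid points. Repeatedly choose inside each ball two disjoint closed balls of at most half the radius, which is possible since there are no isolated points. Always use the first admissible centers among the dense selections, and the first admissible rational radii. The image and the inverse of the injection are Borel \cite[Theorem 15.1]{Kechris}. Round the image of $(a^i,\psi^i)$ to $a^i$, and call $\psi^i$ its \emph{message}. Round all other actions to the first nearest grid point, with message 0.

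Let $\Gamma^\circ$ be the game with the same actions as $\Gamma$, in which transitions and payoffs are computed from the rounded actions. Under every profile, the expected payoffs in $\Gamma$ and $\Gamma^\circ$ differ by at most $2\ep$. An $\ep$-equilibrium of $\Gamma^\circ$ is thus a $5\ep$-equilibrium of $\Gamma$.

Let $\widetilde\Gamma$ be the game in which only grid actions are available, numbered by integers, and in which the stage number is appended to the state. Under (R2), also append to every state after the first an independent uniform signal in $\{0,1\}^\dN$. The game $\widetilde\Gamma$ is simple.

A profile in $\widetilde\Gamma$ can be played in $\Gamma^\circ$ by rounding the observed actions. Under (R2), players 1 and 2 attach independent uniform messages to their grid actions, and the sum of the messages modulo 2 serves as the next signal. Under a unilateral deviation this sum remains uniform, and independent of the past, of the current rounded actions, and of the next state. The deviation therefore has the same payoff as the deviation in $\widetilde\Gamma$ that draws each action from its conditional law given the rounded history and the signals. Hence an $\ep$-equilibrium of $\widetilde\Gamma$ yields one of $\Gamma^\circ$.

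\subsection{The Potential}\label{sec:potential}

From now on, we fix a simple game and assume, by contradiction, that it has no $\ep$-equilibrium for some $\ep\in(0,1)$. Set
\[
c_0:=\Bigl(\frac{\ep}{6n+32}\Bigr)^4,\qquad\eta:=\frac{c_0}{2n+4}.
\]
By Lemmas~\ref{lem:plan} and~\ref{lem:cost}(b), $C_{h_0}\ge c_0$. The letter $K$ will denote constants that depend only on $n$ and $\eta$.

For $\lambda\in\dR^n$ with $|\lambda|<\eta$, define
\[
G_h(u):=\widehat C_h(u)+\eta|u|^2+\lambda\cdot u,\qquad g_\lambda(h):=\min_{u\ge B(h)}G_h(u).
\]
Let $p_\lambda(h)$ be the unique minimizer. It is Borel in $h$, bounded by $K$, and Lipschitz in $\lambda$ uniformly in $h$. If $x$ is safe for $\E_{h,x}w$, then
\begin{equation}\label{eq:G}
G_h(\E_{h,x}w)\le\E_{h,x}[G'(w)]+V_{h,x}(w)-\eta\,\E_{h,x}|w-\E_{h,x}w|^2 .
\end{equation}

\begin{lemma}[Generic $\lambda$]\label{lem:tilt}
Let $\chi$ be a bounded Borel function on histories, and let $\phi(\lambda)$ be the essential supremum of $g_\lambda+\chi$. For Lebesgue-almost every $\lambda$ there is $u\in\dR^n$ with the following property. For every $\rho>0$ there is $\zeta>0$ such that, for almost every $h$,
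\[
g_\lambda(h)+\chi(h)\ge\phi(\lambda)-\zeta\quad\Longrightarrow\quad|p_\lambda(h)-u|\le\rho .
\]
\end{lemma}

\begin{proof}
The function $\phi$ is Lipschitz, hence differentiable at almost every $\lambda$. Let $u:=\nabla\phi(\lambda)$. By strong convexity, $g_{\lambda+v}(h)\ge g_\lambda(h)+v\cdot p_\lambda(h)-|v|^2/(4\eta)$. For $h$ as in the statement this gives $v\cdot(p_\lambda(h)-u)\le\zeta+o(|v|)$, uniformly in $h$. Let $v$ range over the vectors of length $\sqrt\zeta$.
\end{proof}

Apply the lemma with $\chi=0$, and obtain $\lambda_0$ and $u_0$. Let $D$ be the closed ball of radius $\eta$ around $u_0$, and put
\[
\Psi(h):=\int_D\bigl(1+\widehat C_h(u)\bigr)^2du .
\]
Fix a small $\alpha>0$ with $\alpha\Psi\le\eta^3/64$. Apply the lemma again, with $\chi=\alpha\Psi$, and obtain $\lambda$ close to $\lambda_0$ and a vector $\bar u$. We keep this $\lambda$ and drop it from the notation. The \emph{potential} is
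\[
F(h):=g(h)+\alpha\Psi(h).
\]
Let $F^*$ be its essential supremum, and call $h$ \emph{$\zeta$-high} if $F(h)\ge F^*-\zeta$. When $\alpha$ and $|\lambda-\lambda_0|$ are small, $\alpha$-high histories nearly maximize $g_{\lambda_0}$. We choose them so that
\begin{equation}\label{eq:center}
|p(h)-u_0|\le\eta/4\qquad\text{for almost every $\alpha$-high history $h$.}
\end{equation}

Write $\mu(h):=\nabla G_h(p(h))$. Then $\mu(h)\ge0$, and $\mu^k(h)=0$ unless $p^k(h)=B^k(h)$. By strong convexity,
\begin{equation}\label{eq:KKT}
G_h(u)\ge g(h)+\mu(h)\cdot(u-B(h))+\eta|u-p(h)|^2,\qquad\forall u\in\dR^n .
\end{equation}

\subsection{One Stage at a High History}\label{sec:onestage}

Let $\theta\in(0,1)$, and put $\rho:=\eta\theta/16$. Given $h$, $x\in X(h)$, and an action $a$ of player $k$, denote
\[
P^k(a):=\E_{h,x,a}\,p'^k,\qquad L^k(a):=\E_{h,x,a}B'^k .
\]
These are the expected promise and the expected label after the action $a$. Since $p\ge B$, we have $P^k(a)\ge L^k(a)$. The number
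\begin{equation}\label{eq:m}
m^k:=\max_a\Bigl(L^k(a)-B^k(h)-\frac{(p^k(h)-P^k(a))^+}{\theta}\Bigr)^+\in[0,1]
\end{equation}
measures how much player $k$ can raise her label while giving up little of her promise. Call her \emph{sheltered} at $(h,x)$ if every action with $L^k(a)\ge B^k(h)-\rho$ satisfies $P^k(a)>p^k(h)-\theta$. Finally, set
\[
e:=\E_{h,x}|p'-p(h)|^2,\qquad\Delta:=\E_{h,x}\Psi'-\Psi(h).
\]

\begin{proposition}[One stage]\label{prop:key}
If $\theta$ and $\zeta$ are sufficiently small, then at almost every $\zeta$-high history $h$ there is $x\in X(h)$ such that, for every player $k$, the following hold.
\begin{enumerate}[(i)]
\item $\Delta\ge0$ and $\E_{h,x}F'\ge F(h)+\frac\eta2e+\frac\alpha2\Delta$.
\item $\E_{h,x,a}\,g'\le g(h)+\zeta+\alpha\Delta/\eta$, for every action $a$ of player $k$.
\item For every $\ell\ge B^k(h)$,
\[
\E_{h,x}\max\{B'^k,\ell\}\ge\ell+\bigl((B^k(h)+m^k-\ell)^+\bigr)^2-e/\theta^2 .
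\]
\item If $k$ is sheltered, then $\E_{h,x}B'^k\ge B^k(h)+(m^k)^2-e/\theta^2$. Moreover, in that case, for every $j\ne k$, every action $a^j$, and every $\delta\in[0,\rho]$,
\[
(1-\delta)\E_{h,x}B'^k+\delta\,\E_{h,x,a^j}B'^k\ge B^k(h)-2\delta^2-e/\theta^2 .
\]
\end{enumerate}
\end{proposition}

Part (i) keeps the play at high histories, and makes the errors in the other parts summable. Part (ii) says that no deviation raises the minimal cost by much. Parts (iii) and (iv) will make the labels settle. The proof is deferred to Section~\ref{sec:key}.

\subsection{Completing the Proof}

Fix a small $\theta$. Then fix $\zeta<\eta\rho^2$ so small that Proposition~\ref{prop:key} applies and that $|p(h)-\bar u|\le\rho$ at almost every $\zeta$-high history.

\step{Step 1: A play that stays at high histories.}
The conditions of Proposition~\ref{prop:key} are Borel in $(h,x)$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, there is a Borel function $x(h)$ that satisfies them at almost every $\zeta$-high history. Choose $t_0$ with $\nu_{t_0}(F>F^*-\zeta/2)>0$. Let $\sigma$ play $x(h)$ at $\zeta$-high histories from stage $t_0$ on, and uniformly at all other histories.

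By (i), the process $F^*-F(h_t)$, $t\ge t_0$, stopped when it exceeds $\zeta$, is a nonnegative supermartingale. Hence the event $\calE$ that $h_t$ is $\zeta$-high for all $t\ge t_0$ has positive probability. All the statements below hold $\prob_\sigma$-almost surely on $\calE$. We write $x_t$, $B_t$, $p_t$, $e_t$, and so on, for the values at $h_t$, and $M_t:=M(h_t,x_t)$.

By (i) and (O1),
\begin{equation}\label{eq:summable}
\sum_te_t<\infty,\qquad\sum_t\Delta_t<\infty ,
\end{equation}
and both $F(h_t)$ and $\Psi(h_t)$ converge. So $g_t$ converges to a limit $g_\infty$. Since $F^*\ge g(h_0)\ge c_0-\eta/4$,
\begin{equation}\label{eq:lower}
g_\infty\ge F^*-\zeta-\eta^3/64\ge c_0-\eta .
\end{equation}

\step{Step 2: The labels settle.}
Call an action $a$ of player $k$ \emph{inferior} at stage $t$ if $P^k_t(a)\le p^k_t-8\rho$. Let $y^k$ be the upper limit, as $t\to\infty$, of the largest $P^k_t(a)$ among inferior actions, where the maximum over the empty set is $-1$. Then $y^k\le\bar u^k-7\rho$, and therefore
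\begin{equation}\label{eq:gap}
p^k_t\ge y^k+6\rho,\qquad\forall t\ge t_0 .
\end{equation}
Take a rational $\ell^k\in(y^k+2\rho,y^k+3\rho)$, and put $Z_t:=\max\{B^k_t,\ell^k\}$.

If $t$ is large and $B^k_t>\ell^k$, then player $k$ is sheltered. Indeed, an action with $L^k_t(a)\ge B^k_t-\rho$ has $P^k_t(a)>y^k+\rho$, so it is not inferior, and $8\rho<\theta$. We use (iv) when $B^k_t>\ell^k$, and (iii) otherwise. For large $t$, the drift of $(Z_t)$ is thus at least
\[
\bigl((B^k_t+m^k_t-Z_t)^+\bigr)^2-e_t/\theta^2 .
\]
Apply (O1) to each of the countably many possible values of $\ell^k$. By \eqref{eq:summable}, $Z_t$ converges to some $\beta^k\ge\ell^k$, and $\limsup_t(B^k_t+m^k_t)\le\beta^k$.

By \eqref{eq:m}, an action that is not inferior has $L^k_t(a)\le B^k_t+m^k_t+\eta/2$. An inferior action has $L^k_t(a)\le y^k+o(1)$. Hence
\begin{equation}\label{eq:Mbound}
\limsup_tM^k_t\le\beta^k+\eta/2 .
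\end{equation}

Let $J:=\{k\in I:\beta^k=\ell^k\}$. If $k\in J$, then $\ell^k\ge0$, so $y^k>-1$, and player $k$ has inferior actions infinitely often. If $k\notin J$, then $B^k_t\to\beta^k$ and player $k$ is eventually sheltered. In that case (iv) and (O1) show that the drift of $B^k_t$ tends to 0. Letting $t\to\infty$ and then $\delta\to0$ in (iv), we obtain
\begin{equation}\label{eq:protected}
\liminf_t\ \min_{j\ne k}\ \min_{a^j}\ \E_{h_t,x_t,a^j}B'^k\ge\beta^k,\qquad\forall k\notin J .
\end{equation}

\step{Step 3: The cost functions converge.}
Define $b\in\dR^n$ by $b^k:=y^k$ for $k\in J$, and $b^k:=\beta^k$ for $k\notin J$. By \eqref{eq:Mbound}, $\limsup_tM_t\le b+\eta$. So for every $u$ in the open orthant $O:=\{u:u>b-\eta\}$, the profile $x_t$ is eventually safe for $u$. By \eqref{eq:G} with the constant table $u$, the drift of $G_{h_t}(u)$ is eventually nonnegative. Apply (O1) to rational $u$. We find that $G_{h_t}$ converges, locally uniformly on $O$, to a convex function $G_\infty$, and that $\E_{h_t,x_t}G'(u)\to G_\infty(u)$ for every $u\in O$.

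Let $p_\infty$ be a limit point of $(p_t)$. Then $p_\infty\ge b$ and $G_\infty(p_\infty)=g_\infty$. For $k\in J$, \eqref{eq:gap} gives $p^k_\infty\ge b^k+6\rho$. It also gives $p^k_t>B^k_t$ for large $t$, so that $\mu^k_t=0$. Passing to the limit in \eqref{eq:KKT},
\begin{equation}\label{eq:growth}
G_\infty(u)\ge g_\infty+\eta|u-p_\infty|^2,\qquad\forall u\ge b .
\end{equation}

\step{Step 4: The set $J$ is empty.}
Suppose that it is not. Let $u_*$ minimize $G_\infty$ over
\[
R:=\{u\ge b:\ u^j=b^j\text{ for some }j\in J\},
\]
and fix $j\in J$ with $u_*^j=b^j=y^j$. By \eqref{eq:growth} the minimum is attained, and
\begin{equation}\label{eq:strict}
G_\infty(u_*)\ge g_\infty+36\eta\rho^2>g_\infty+\zeta .
\end{equation}

Along a subsequence of stages, choose inferior actions $\widehat a_t$ of player $j$ such that $\E_{h_t,x_t,\widehat a_t}\,p'$ converges to a vector $z$ with $z^j=y^j$. By \eqref{eq:protected}, $z^k\ge b^k$ for all $k\notin J$. Also $x^j_t(\widehat a_t)\to0$, because $(8\rho)^2x^j_t(\widehat a_t)\le e_t$.

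Fix a small $\delta>0$, and replace $x^j_t$ by $(1-\delta)x^j_t+\delta\widehat a_t$. Consider the table that equals $p'$ when player $j$ plays $\widehat a_t$, and $u_*$ otherwise. Its mean tends to
\[
u_\delta:=(1-\delta)u_*+\delta z\in O,
\]
and for large $t$ the modified profile is safe for this mean. The term of player $j$ in the own variance tends to 0, since $z^j=u^j_*$. The terms of the other players are $O(\delta^2)$, since whatever one of them plays, the table differs from $u_*$ with probability at most $\delta+o(1)$. By \eqref{eq:G}, (ii), and \eqref{eq:summable},
\[
G_\infty(u_\delta)\le(1-\delta)G_\infty(u_*)+\delta(g_\infty+\zeta)+O(\delta^2).
\]
By \eqref{eq:strict}, $G_\infty(u_\delta)<G_\infty(u_*)$ when $\delta$ is small.

By convexity, $G_\infty<G_\infty(u_*)$ on the whole segment from $p_\infty$ to $u_\delta$. On this segment $u^k\ge b^k$ for all $k\notin J$. At its start $u^k>b^k$ for all $k\in J$, and at its end $u^j=b^j$. The first point of the segment at which $u^k=b^k$ for some $k\in J$ therefore lies in $R$. This contradicts the choice of $u_*$.

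\step{Step 5: Conclusion of the proof.}
Since $J$ is empty, $B_t\to\beta$. By \eqref{eq:Mbound} and (L3), $f\ge\beta$. The martingale $U_t:=\E_\sigma[f\mid\calF_t]$ converges to $f$. So, on $\calE$, we have $M_t\le U_t+4\eta$ for all large $t$.

For each $N$, consider the plan from stage $N$ that follows $\sigma$, gives up at the first stage $\tau_N\ge N$ at which this inequality fails, and has $W:=U_{\tau_N}$, where $U_\infty:=f$. Its promise is $U_N$. By Jensen's inequality and the orthogonality of martingale increments, its cost is at most
\[
\E_\sigma\bigl[|f-U_N|^2\bigm|\calF_N\bigr]+(1+\sqrt n)\,\prob_\sigma(\tau_N<\infty\mid\calF_N).
\]
The first term tends to 0 by martingale convergence. The events $\{\tau_N<\infty\}$ decrease, so by L\'evy's zero-one law the second term tends to 0 on $\calE$. By Lemma~\ref{lem:cost}(a), $C_{h_N}(U_N)\to0$ on $\calE$.

The coordinatewise maximum of $U_N$ and $B_N$ lies in $[0,1]^n$, and its distance from $U_N$ tends to 0. Evaluating $G_{h_N}$ at this vector gives $g_\infty\le(2n+1)\eta$. Together with \eqref{eq:lower} this yields $c_0\le(2n+2)\eta$, contrary to the choice of $\eta$. \qed

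\section{Proof of Proposition~\ref{prop:key}}\label{sec:key}

Fix a $\zeta$-high history $h$ at which (L1), \eqref{eq:G}, and \eqref{eq:center} hold, and at which $F'\le F^*$ a.s.\ after every action profile. We write $B,p,\mu,g,G$ for the values at $h$. We assume that $\zeta\le\alpha$, $3\theta\le\eta/4$, and $\zeta+9n\theta^2\le\eta^3/64$.

\step{Step 1: A fixed point.}
Given $x\in X(h)$ and $k\in I$, put
\[
\bar P^k:=\max_aP^k(a),\qquad\pi^k:=\min\bigl\{1,(\bar P^k-p^k-\theta)^+/\theta\bigr\}.
\]
By (L1), $\bar P^k\ge M^k(h,x)\ge B^k$. We define three sets of mixed actions of player $k$.
\begin{itemize}
\item $Y_1$ consists of the mixtures of maximizers of $P^k$.
\item $Y_2$ consists of the mixtures of maximizers in \eqref{eq:m}.
\item $Y_3$ consists of the mixtures of actions with $P^k(a)\ge\min\{\bar P^k,p^k\}-\theta$ under which the mean of $P^k$ is at least $B^k$. If $k$ is sheltered at $(h,x)$, we also require \eqref{eq:protect} against $x^{-k}$.
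\end{itemize}
These sets are convex. The set $Y_3$ is nonempty: it contains $Y_1$ if $k$ is not sheltered, and the mixed action of Lemma~\ref{lem:protect} if she is. Being sheltered is an open condition on $x$, so the three sets have closed graphs. By Kakutani's theorem there is $x\in X(h)$ such that
\begin{equation}\label{eq:fixed}
x^k\in\pi^kY_1+(1-\pi^k)\bigl(m^kY_2+(1-m^k)Y_3\bigr),\qquad\forall k\in I .
\end{equation}
Fix this $x$, and abbreviate $\E:=\E_{h,x}$, $\E_a:=\E_{h,x,a}$, and $V:=V_{h,x}$.

If $m^k>0$, then a maximizer in \eqref{eq:m} satisfies $P^k(a)>p^k-\theta$ and $P^k(a)\ge L^k(a)\ge B^k+m^k$. If $\pi^k<1$, then $\bar P^k<p^k+2\theta$. It follows that
\begin{equation}\label{eq:near}
\E p'\ge B,\qquad\text{and}\qquad P^k(a)\ge\bar P^k-3\theta\quad\text{whenever }x^k(a)>0 .
\end{equation}
In particular, $M(h,x)\le\E p'+3\theta$ and $V(p')\le9n\theta^2$.

\step{Step 2: Proof of (iii) and (iv).}
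If $\pi^k>0$, then $x^k$ gives probability at least $\pi^k$ to actions with $P^k(a)>p^k+\theta$. Hence $\pi^k\le e/\theta^2$.

The component in $Y_2$ has weight $(1-\pi^k)m^k$. By Jensen's inequality,
\[
\E\max\{B'^k,\ell\}\ge\ell+(1-\pi^k)\,m^k\,(B^k+m^k-\ell)^+ .
\]
For $\ell\ge B^k$ we have $m^k\ge(B^k+m^k-\ell)^+$, and (iii) follows.

If $k$ is sheltered, then by \eqref{eq:fixed} and \eqref{eq:protect},
\begin{align*}
(1-\delta)\E B'^k+\delta\,\E_{a^j}B'^k&\ge m^k(B^k+m^k-\delta)+(1-m^k)(B^k-\delta^2)-\pi^k\\
&\ge B^k+(m^k)^2-m^k\delta-\delta^2-\pi^k .
\end{align*}
Taking $\delta=0$ gives the first assertion of (iv). The second follows from $(m^k)^2-m^k\delta\ge-\delta^2$.

\step{Step 3: Two tables.}
At each next history, let $\widetilde p$ minimize $G'(u)-\mu\cdot u$ over all of $\dR^n$. Here $\mu$ is the multiplier at $h$, so the corresponding minimizer at $h$ is $p$. The table $\widetilde p$ has the advantage that it depends smoothly on $G'$ and does not depend on the next labels.

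Let $w$ be a table that equals, at each next history, either $p'$ or $\widetilde p$. We claim that if $x$ is safe for $\E w$, then
\begin{equation}\label{eq:basic}
g+\tfrac\eta2\,e\le\E g'+V(w).
\end{equation}
Indeed, \eqref{eq:G} and \eqref{eq:KKT} give
\[
g+\eta\,\E|w-p|^2\le\E\bigl[G'(w)-\mu\cdot(w-B)\bigr]+V(w).
\]
By strong convexity, $G'(w)-\mu\cdot w\le g'-\mu\cdot p'-\eta|w-p'|^2$. By \eqref{eq:near}, $\mu\cdot(\E p'-B)\ge0$. Since $|p'-p|^2\le2|w-p|^2+2|w-p'|^2$, \eqref{eq:basic} follows.

Take $w=p'$. As $g'\le F^*\le g+\alpha\Psi(h)+\zeta$, we get $e\le\eta^2/16$. By \eqref{eq:center} and \eqref{eq:near},
\[
M(h,x)\le\E p'+3\theta\le u_0+3\eta/4 .
\]
Consequently $x$ is safe for every $u\in D$, and it remains so if one player moves probability $\eta$ to any one of her actions.

\step{Step 4: The drift of $\Psi$, and proof of (ii).}
Consider the random function $\varphi:=G'-G=\widehat C'-\widehat C_h$ on $D$. For an action $a$ of any player, put $\varphi_a:=\E_a\varphi-\E\varphi$. Apply \eqref{eq:G} with constant tables, first to $x$ and then to the profile in which $x^k$ is replaced by $(1-\eta)x^k+\eta a$. This gives
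\begin{equation}\label{eq:constant}
\E\varphi\ge0\qquad\text{and}\qquad\E\varphi+\eta\,\varphi_a\ge0\qquad\text{on }D .
\end{equation}
With norms taken over $D$,
\[
\Delta=\int_D2(1+\widehat C_h)\,\E\varphi\,du+\E\|\varphi\|_2^2\ge0 .
\]
Since $\sum_ax^k(a)\varphi_a=0$, \eqref{eq:constant} implies $\eta\sum_ax^k(a)|\varphi_a|\le2\,\E\varphi$. Hence
\begin{equation}\label{eq:Delta}
\eta\sum_ax^k(a)\|\varphi_a\|_1+\E\|\varphi\|_2^2\le\Delta,\qquad\forall k\in I .
\end{equation}
Thus $\Delta$ controls the effect of a player's own action on the cost function to first order.

By \eqref{eq:constant} we also have $\E_a\varphi\ge-\E\varphi/\eta$, so $\E_a\Psi'\ge\Psi(h)-\Delta/\eta$. Since $F'\le F(h)+\zeta$, (ii) follows.

Finally, adding $\alpha\Delta$ to both sides of \eqref{eq:basic} with $w=p'$ gives
\begin{equation}\label{eq:small}
\tfrac\eta2\,e+\alpha\Delta\le\E F'-F(h)+9n\theta^2\le\zeta+9n\theta^2 .
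\end{equation}
So $e$ and $\Delta$ tend to 0 as $\theta,\zeta\to0$, uniformly in $h$. To prove (i) we have to remove the error $9n\theta^2$, which would add up over the stages. By \eqref{eq:basic}, it suffices to find a table $w$ as in Step 3 with $\E w\in D$ and $V(w)\le\alpha\Delta/2$.

\step{Step 5: The effect of an action on $\widetilde p$.}
Write $[\varphi]:=|\nabla\varphi(p)|+|\nabla^2\varphi(p)|$. We have $\nabla G'(\widetilde p)=\mu=\nabla G(p)$, and $\nabla^2G'\ge2\eta$. Hence $|\widetilde p-p|\le K[\varphi]$. Expanding $\nabla G'$ around $p$,
\[
\bigl|\widetilde p-p+(\nabla^2G(p))^{-1}\nabla\varphi(p)\bigr|\le K[\varphi]^2 .
\]
Put $v(a):=|\E_a\widetilde p-\E\widetilde p|$. The last inequality, (O2), and \eqref{eq:center} give
\[
v(a)\le K\|\varphi_a\|_1^{3/4}+K\,\E_a\|\varphi\|_2^{3/2}+K\,\E\|\varphi\|_2^{3/2}.
\]
Raise this to the power $4/3$, and use Jensen's inequality and \eqref{eq:Delta}. We obtain
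\begin{equation}\label{eq:43}
\sum_{k\in I}\sum_ax^k(a)\,v(a)^{4/3}\le K\Delta .
\end{equation}
In the same way, $\E|\widetilde p-p|\le K\Delta^{3/8}$. Therefore
\[
\xi:=3\theta+\sqrt e+\E|\widetilde p-p|
\]
tends to 0 as $\theta,\zeta\to0$, uniformly in $h$.

\step{Step 6: Proof of (i).}
Let $\kappa>0$, and call an action \emph{heavy} if $v(a)>\kappa$. Let $\omega$ be the sum, over all players, of the probabilities of their heavy actions. By \eqref{eq:43}, $\omega\le K\kappa^{-4/3}\Delta$. Let $w:=p'$ when some player plays a heavy action, and $w:=\widetilde p$ otherwise. Then $|\E w-p|\le\xi$, so $\E w\in D$ when $\xi$ is small.

Let $a$ be in the support of $x^k$. If $a$ is not heavy, then $|\E_aw^k-\E\widetilde p^{\,k}|\le v(a)+K\omega$. If $a$ is heavy, then $\E_aw^k=P^k(a)$, and \eqref{eq:near} gives $|\E_aw^k-\E\widetilde p^{\,k}|\le\xi$. A variance is at most the mean squared distance from any constant. Using \eqref{eq:43} again,
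\[
V(w)\le K\kappa^{2/3}\Delta+K\omega^2+\omega\xi^2\le K\bigl(\kappa^{2/3}+\kappa^{-8/3}\Delta+\kappa^{-4/3}\xi^2\bigr)\Delta .
\]
Choose $\kappa$ with $K\kappa^{2/3}\le\alpha/4$. By \eqref{eq:small} and Step 5, $V(w)\le\alpha\Delta/2$ as soon as $\theta$ and $\zeta$ are sufficiently small. This proves (i), and with it the proposition. \qed

\section{Discussion}\label{sec:discussion}

\paragraph{Norm continuity.} Condition (C1) cannot be replaced by weak continuity. Let two players choose actions in $[0,1]$ at stage 0, and let all later states record these actions together with fresh uniform noise. The transitions are weakly continuous and atomless. The payoff function of Sion and Wolfe \cite{SW} is then a Borel function of the states. The resulting zero-sum game has no value, hence no $\ep$-equilibrium for small $\ep$.

\paragraph{Stronger solution concepts.} The profile in Theorem~\ref{thm:main} depends on the payoff criterion. One cannot ask for a uniform equilibrium payoff: Vigeral \cite{Vigeral} gives a zero-sum game with finitely many states, intervals as action sets, and continuous data, whose discounted values do not converge. We also make no claim about subgame perfection, since the punishments in Lemma~\ref{lem:plan} need not be credible.

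\paragraph{The role of randomness.} Conditions (R1) and (R2) serve only to make the cost of a promise convex. Convexity is then used in two ways. It makes the cheapest promise unique and stable, on which Proposition~\ref{prop:key} relies, and it supplies the segment in Step 4 of the proof of Theorem~\ref{thm:main}. The second use concerns only the limit cost function, while the first is needed at every stage. For this reason our argument does not cover filtrations that are conditionally atomless only over the entire future, as in \cite{SST}. Whether that weaker condition suffices for games with compact action sets remains open.

\end{document}
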